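# A SHORT CONVERGENCE PROOF FOR THE ALTERNATING DIRECTION METHOD IN GRAPH LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the linearized alternating direction method of multipliers (ADMM) of Wang, Yao, Lei, and So for learning a graph from smooth signals. We prove its global convergence from two optimality conditions, one factorization, and a telescoping sum. The proof needs no cross-term estimate, no subsequences, and no outside convergence theorem. The original statement omits a square in a step size bound, and we show that it is false without a correction. Our short proof covers the whole intended range of step sizes, together with its boundary. A separate refinement proves the printed statement for every pair of step sizes for which it is true.

***Index Terms***— Graph Learning, ADMM, Global Convergence, Step Sizes

## 1. INTRODUCTION

When the graph behind a data set is unknown, it can be estimated by asking that the observed signals change little across heavy edges. Kalofolias [1] turned this principle into a convex program with a logarithmic barrier on the degrees. Wang, Yao, Lei, and So [2] gave a linearized ADMM for that program. Their main theorem asserts that the primal and dual iterates converge to an optimal point from every initialization.

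The proof in [2], which follows Ma [3], has five stages. It derives an energy inequality, controlling a cross term by Young's inequality with a tuned parameter. It shows that successive differences vanish. It extracts a convergent subsequence, passes to the limit in the optimality conditions, and finally proves that two cluster points coincide. A shorter route rewrites ADMM as a proximal point method [4–6], but this moves the last four stages into the convergence theorem for that method. Closest to our argument are the energy inequalities of Deng and Yin [7] and Jin [8, Corollary 2.2], which retain strong convexity terms. Those terms control the edge weights, but the barrier has strong convexity modulus zero.

In this paper, we remove the cross term and the last four stages. We pair each weight update with the *preceding* degree update, so that the coupling terms factor into a single product. We also keep the barrier's contribution exactly, since it measures the relative error of the degrees. The errors themselves are then bounded by a telescoping sum.

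Both devices have precedents. The pairing and our auxiliary variable come from the Douglas–Rachford view of ADMM [4, 5]. Reading convergence off a retained monotonicity term goes back to the earliest analyses, such as [9]. Our contribution is to combine them into a complete proof of a few lines for this model. The saving uses the model's structure, whereas [3–8] treat general convex functions.

## 2. PROBLEM FORMULATION

Consider $s\ge2$ nodes and $m=s(s-1)/2$ possible edges. Let $b\in\mathbb R^m$ list the squared distances between the rows of the data matrix. Let $Q\in\{0,1\}^{s\times m}$ be the node-edge incidence matrix of the complete graph. For $\alpha,\beta>0$, the problem is

$$\min_{w,v}\ f(w)+g(v)\quad\text{s.t.}\quad Qw=v, \tag{1}$$

where $f(w)=2b^\top w+\beta\|w\|^2$ for $w\ge\mathbf 0$ and $g(v)=-\alpha\sum_i\log v_i$ for $v>\mathbf 0$. Both functions equal $+\infty$ elsewhere. Norms are Euclidean, and $\alpha/v$ is taken entrywise.

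The function $f(w)+g(Qw)$ is proper, lower semicontinuous, and strongly convex, so it has a unique minimizer $w^*$. Put $v^*=Qw^*>\mathbf 0$ and $y^*=\alpha/v^*$. The first-order condition at $w^*$ reads

$$\langle 2b+2\beta w^*-Q^\top y^*,\,w-w^*\rangle\ge0\quad\text{for all }w\ge\mathbf 0. \tag{2}$$

Thus $(w^*,v^*)$ solves (1), with Lagrange multiplier $y^*$.

We write $\sigma=\sigma_{\max}(Q)$. Since $QQ^\top=(s-2)\mathbf I+\mathbf 1\mathbf 1^\top$, we have $\sigma^2=2(s-1)$.

## 3. OPTIMIZATION ALGORITHM

Fix a penalty parameter $t>0$, step sizes $\tau_1,\tau_2>0$, and any initial point $(w^0,v^0,\lambda^0)$. In terms of $y^k=\lambda^k/t$, the algorithm of [2] is

$$w^{k+1}=\operatorname{prox}_{\tau_1f}\big(w^k-\tau_1Q^\top(Qw^k-v^k-y^k)\big), \tag{3}$$

$$v^{k+1}=\operatorname{prox}_{\tau_2g}\big(v^k+\tau_2(Qw^{k+1}-v^k-y^k)\big), \tag{4}$$

$$y^{k+1}=y^k-Qw^{k+1}+v^{k+1}. \tag{5}$$

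Here $\operatorname{prox}_{\phi}(x)$ minimizes $\phi(\cdot)+\frac12\|\cdot-x\|^2$. Entrywise,

$$\operatorname{prox}_{\tau_1f}(x)=\max\Big\{\frac{x-2\tau_1b}{1+2\tau_1\beta},0\Big\},\qquad \operatorname{prox}_{\tau_2g}(x)=\frac{x+\sqrt{x^2+4\alpha\tau_2}}2 .$$

In particular, $w^k\ge\mathbf 0$ and $v^k>\mathbf 0$ for $k\ge1$.

We refer throughout to the version of [2] with supplementary proofs, and (3)–(5) are the updates analyzed in those proofs. The expanded formula for $\tilde v^{k+1}$ printed there has stray factors of $t$ and agrees with (4) when $t=1$. Later work [10, 11] multiplies both gradient steps by $t$. That variant is (3)–(5) with data $(\alpha,\beta,b)/t$ and step sizes $t\tau_1,t\tau_2$, so it is covered as well.

## 4. CONVERGENCE ANALYSIS

Bars denote errors: $\bar w^k=w^k-w^*$, $\bar v^k=v^k-v^*$, and $\bar y^k=y^k-y^*$. Set

$$P=\tau_1^{-1}\mathbf I-Q^\top Q,\qquad c=\tau_2^{-1}-1,\qquad u^k=\bar y^k-\bar v^k .$$

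For $k\ge1$, we measure the distance to the solution by

$$e_k=2\beta\|\bar w^{k+1}\|^2+\alpha\sum_{i=1}^s\Big(\frac{v_i^k}{v_i^*}+\frac{v_i^*}{v_i^k}-2\Big)\ \ge 0 .$$

**Lemma 1.** *For all step sizes and all $k\ge1$,*

$$y^k=\alpha/v^k+c\,(v^{k-1}-v^k), \tag{6}$$

$$e_k\le\langle\bar w^{k+1},P(\bar w^k-\bar w^{k+1})\rangle+c\,\langle\bar v^k,\bar v^{k-1}-\bar v^k\rangle+\langle u^{k+1},u^k-u^{k+1}\rangle. \tag{7}$$

When $P\succeq0$ and $c\ge0$, each term on the right of (7) is at most a telescoping difference. This gives the main theorem.

**Theorem 1.** *Let $\tau_1\le1/\sigma^2$ and $\tau_2\le1$. For every $t>0$ and every initial point, $(w^k,v^k,\lambda^k)\to(w^*,v^*,ty^*)$.*

Theorem 1 of [2] is printed with the hypotheses $\tau_1<1/\sigma$ and $\tau_2<1$. Its proof bounds $Q^\top Q$ by $\sigma\mathbf I$ where $\sigma^2\mathbf I$ is needed, and the square is present in the later work [10, 11]. Our Theorem 1 is therefore the intended result, with equality allowed in both bounds. Its entire proof is in Sections A.1 and A.2.

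The next result is not needed for that proof. It settles the remaining step sizes in the printed range.

**Theorem 2.** *Fix $s\ge2$, $t>0$, $\tau_1>0$, and $0<\tau_2\le1$. The conclusion of Theorem 1 holds for all $\alpha,\beta>0$, all data, and all initial points if and only if $\tau_1\sigma^2\le4/3$.*

Since $\sigma\ge\sqrt2>4/3$, the printed bound $\tau_1<1/\sigma$ is insufficient for every $s$. The constant $4/3$ is known for ADMM with one linearized block [12, 13], which corresponds to $\tau_2=1$. We borrow from that literature the idea of adding squared increments to the energy.

## 5. A NUMERICAL EXAMPLE

The failure of the printed bound can be checked by hand. Take $s=3$, so that $\sigma=2$, and

$$t=1,\quad \tau_1=\tfrac25<\tfrac1\sigma,\quad \tau_2=\tfrac12,\quad \alpha=1.98,\quad \beta=\tfrac16,\quad b=\tfrac{23}{12}\mathbf 1 .$$

In exact arithmetic, the updates (3)–(5) alternate between the following two points.

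| $k$ | $w^k$ | $v^k$ | $\lambda^k$ |
|---|---|---|---|
| even | $0.95\cdot\mathbf 1$ | $1.1\cdot\mathbf 1$ | $1.6\cdot\mathbf 1$ |
| odd | $0.05\cdot\mathbf 1$ | $0.9\cdot\mathbf 1$ | $2.4\cdot\mathbf 1$ |

## 6. CONCLUSION AND FUTURE WORK

Global convergence of the linearized ADMM for (1) follows from summing the single inequality (7). The same inequality yields the exact bound on $\tau_1$ that is valid for all data. It would be useful to know whether the time-varying models of [10] admit an equally direct analysis.

## A. SUPPLEMENTARY PROOFS

### A.1. Proof of Lemma 1

*Proof.* 1° The point $v^k>\mathbf 0$ produced by (4) is characterized by the stationarity condition

$$\alpha/v^k=\tau_2^{-1}(v^k-v^{k-1})+v^{k-1}+y^{k-1}-Qw^k .$$

By (5), $y^{k-1}-Qw^k=y^k-v^k$, so this condition is (6). Subtract $y^*=\alpha/v^*$ from (6) and take the inner product with $\bar v^k$:

$$\langle\bar v^k,\alpha/v^*-\alpha/v^k\rangle=c\,\langle\bar v^k,\bar v^{k-1}-\bar v^k\rangle-\langle\bar y^k,\bar v^k\rangle. \tag{8}$$

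2° The first-order condition for (3), tested at $w^*\ge\mathbf 0$, is

$$\big\langle 2b+2\beta w^{k+1}+P(w^{k+1}-w^k)+Q^\top(Qw^{k+1}-v^k-y^k),\ \bar w^{k+1}\big\rangle\le0 .$$

Subtract (2) with $w=w^{k+1}$. Writing $a=Q\bar w^{k+1}=Qw^{k+1}-v^*$, we get

$$2\beta\|\bar w^{k+1}\|^2\le\langle\bar w^{k+1},P(\bar w^k-\bar w^{k+1})\rangle+\langle a,\bar y^k+\bar v^k-a\rangle. \tag{9}$$

3° Add (8) and (9). The left sides sum to $e_k$. Since $u^{k+1}=\bar y^k-a$ by (5), the two coupling terms factor as

$$\langle a,\bar y^k+\bar v^k-a\rangle-\langle\bar y^k,\bar v^k\rangle=\langle\bar y^k-a,\ a-\bar v^k\rangle=\langle u^{k+1},u^k-u^{k+1}\rangle .$$

This proves (7). □

### A.2. Proof of Theorem 1

*Proof.* For every symmetric matrix $S$,

$$2\langle p,S(q-p)\rangle=\langle q,Sq\rangle-\langle p,Sp\rangle-\langle q-p,S(q-p)\rangle. \tag{10}$$

Apply this to the three terms of (7). Since $P\succeq0$ and $c\ge0$, we obtain $2e_k\le E_k-E_{k+1}$, where

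$$E_k=\langle\bar w^k,P\bar w^k\rangle+c\|\bar v^{k-1}\|^2+\|u^k\|^2$$

is nonnegative. Hence $\sum_{k\ge1}e_k\le E_1/2$, and $e_k\to0$.

For $r>0$, the quantity $r+1/r-2=(\sqrt r-1/\sqrt r)^2$ tends to zero only if $r\to1$. Thus $w^k\to w^*$ and $v^k\to v^*$. Finally, (6) gives $\lambda^k/t=y^k\to\alpha/v^*=y^*$. □

### A.3. Proof of Theorem 2

*Proof.* 1° *Sufficiency.* Let $\tau_1\sigma^2\le4/3$, so that $P\succeq-\frac14Q^\top Q$. Write $\Delta x^k=x^k-x^{k-1}$ for any sequence. For $k\ge2$, put

$$F_k=c\|\bar v^{k-1}\|^2+\|u^k\|^2,\qquad G_k=c\|\Delta v^{k-1}\|^2+\|\Delta u^k\|^2 .$$

The left side of (8) is nonnegative, so (10) gives $2\langle\bar y^k,\bar v^k\rangle\le c\|\bar v^{k-1}\|^2$. Therefore

$$\|\bar y^k\|^2\le\|u^k\|^2+2\langle\bar y^k,\bar v^k\rangle\le F_k .$$

Likewise, subtracting consecutive instances of (6) and using that $\alpha/v$ is entrywise decreasing gives

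$$2\langle\Delta y^k,\Delta v^k\rangle\le2c\,\langle\Delta v^k,\Delta v^{k-1}-\Delta v^k\rangle\le c\|\Delta v^{k-1}\|^2,$$

so $\|\Delta y^k\|^2\le G_k$. From $Q\bar w^{k+1}=\bar y^k-u^{k+1}$ and $Q\Delta w^{k+1}=\Delta y^k-\Delta u^{k+1}$, we conclude that

$$\|Q\bar w^{k+1}\|^2\le2F_k+2F_{k+1},\qquad\|Q\Delta w^{k+1}\|^2\le2G_k+2G_{k+1}. \tag{11}$$

Let $V_k=E_k+\frac12G_k$, with $E_k$ defined as in Section A.2. By (7), (10), and the second bound in (11),

$$2e_k\le E_k-E_{k+1}+\tfrac14\|Q\Delta w^{k+1}\|^2-G_{k+1}\le V_k-V_{k+1}.$$

So $V_k$ is nonincreasing. By the first bound in (11),

$$V_{k+1}\ge F_{k+1}-\tfrac14\|Q\bar w^{k+1}\|^2\ge\tfrac12(F_{k+1}-F_k).$$

If some $V_j$ were negative, then $F_{k+1}-F_k\le2V_j<0$ for all $k\ge j$, contradicting $F_k\ge0$. Hence $V_k\ge0$ and $e_k\to0$. The last paragraph of Section A.2 now applies.

2° *Necessity.* Let $\kappa=\tau_1\sigma^2>4/3$. For $h\ge2$, put

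$$H=h+2c,\qquad K=1+2H,\qquad\mu=3\kappa H/K-2 .$$

As $h\to\infty$, $\mu$ increases to $3\kappa/2-2>0$. Fix $h$ with $\mu>0$, fix $0<\epsilon<1/K$, and choose

$$\alpha=h(1-\epsilon^2),\qquad\beta=\frac{\mu}{2\tau_1},\qquad b=\Big(h-\frac\mu\kappa\Big)\mathbf 1 .$$

Since $\mu/\kappa<3/2$, the vector $b$ is positive. It arises from a data matrix that is a multiple of the identity. With $\epsilon_k=(-1)^k\epsilon$, consider the nonconvergent sequence

$$w^k=\frac{1+K\epsilon_k}{s-1}\,\mathbf 1,\qquad v^k=(1+\epsilon_k)\mathbf 1,\qquad y^k=(h-H\epsilon_k)\mathbf 1 .$$

We check that it satisfies (3)–(5), using $Q\mathbf 1=(s-1)\mathbf 1$ and $Q^\top\mathbf 1=2\cdot\mathbf 1$. Equation (5) holds because $K-1=2H$. Equation (6) holds because $\alpha/v^k=h(1-\epsilon_k)\mathbf 1$, and it is equivalent to (4) given (5). Since $w^{k+1}>\mathbf 0$, equation (3) reduces to

$$(1+\mu)(1-K\epsilon_k)=1+K\epsilon_k-\kappa(3H\epsilon_k-h)-(\kappa h-\mu).$$

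This holds because $(2+\mu)K=3\kappa H$. □
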